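\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\title{Consistency of Stationary Solutions of Coupled Nonconvex\\
Nonsmooth Empirical Risk Minimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Qi, Cui, Liu, and Pang showed that the composite $\varepsilon$-strong directional stationary solutions of a
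difference-max empirical risk minimization problem approach, almost surely, the directional stationary solutions of the
population problem. We (a) give a short, self-contained proof of this theorem, and (b) extend it to unbounded data.
The proof rests on one deterministic inequality. It shows that each of these empirical solutions minimizes the empirical
risk plus a quadratic term on a ball whose radius does not depend on the sample. This property involves function values
only, so it passes to the limit just as global optimality does. The only probabilistic tool is the strong law of large
numbers for real random variables.
\end{abstract}

\begin{center}
\parbox{0.95\hsize}{{\bf KEY WORDS:}\; Consistency; Directional stationarity; Sample average approximation;
Difference-max programs; Surrogate functions.}
\end{center}

\section{Introduction}

Let $X\subseteq\R^p$ be nonempty, compact, and convex, let $\calL(x;\omega)$ be a loss function, and let
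$\omega^1,\omega^2,\ldots$ be independent copies of a random vector $\wt\omega$. The population problem
\begin{equation}\label{eq:population}
\operatorname*{minimize}_{x\in X}\ \ \calM(x)\,\triangleq\,\E\,[\,\calL(x;\wt\omega)\,]
\end{equation}
is replaced in practice by the empirical problem
\begin{equation}\label{eq:empirical}
\operatorname*{minimize}_{x\in X}\ \ \calM_N(x)\,\triangleq\,\frac1N\sum_{n=1}^N\calL(x;\omega^n).
\end{equation}
Global minimizers of \eqref{eq:empirical} are consistent for a simple reason, which goes back to Wald \cite{Wald49}:
the inequality $\calM_N(x^N)\le\calM_N(y)$ survives a uniform limit.

Stationary solutions of nonsmooth problems are harder to treat, and most of the literature approaches them through
subdifferentials. Shapiro and Xu \cite{ShapiroXu07} use laws of large numbers for set-valued mappings, and Davis and
Drusvyatskiy \cite{DavisDrusvyatskiy22} use Moreau envelopes of weakly convex losses. Tian and Royset show that uniform
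laws for subdifferentials fail in general \cite{TianRoyset25} and hold under separability or definability conditions
\cite{TianRoyset26}. For losses that are not Clarke regular, the available conclusions in these works concern limiting,
Clarke, or still weaker stationarity, none of which implies d(irectional)-stationarity.

Consistency in the directional sense was obtained by Qi, Cui, Liu, and Pang \cite[Theorem~5.6]{QCLP19} for a convex loss
composed with a difference-max model. (Our references to that paper, and our comparisons with it, are to the arXiv
version; the journal version is \cite{QCLP22}.) Their empirical solutions are defined by a surrogate of the loss in which
all nearly active pieces are linearized, following \cite{PRA17,CuiPangSen18,LuZhouSun19}. Their proof, the only one we
know, carries this surrogate to the population level. It must therefore control random index sets inside an expectation,
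both when taking limits and when differentiating. A related passage to a population surrogate appears in the algorithmic
analysis of \cite{LiuCuiPang}.

We eliminate the surrogate \emph{before} taking any expectation or limit, by bounding it above by the loss plus a
quadratic term. The ingredients have precedents. That an active index is nearly active at nearby points is the idea behind
the algorithm of Pang, Razaviyayn, and Alvarado \cite{PRA17}, and it is quantified in \cite[Lemma~4.1]{QCLP19}. The closest
earlier statement to our bound is \cite[Lemma~6.2]{QCLP19}, by which the surrogate of a piecewise affine model is locally
exact; it is used there after consistency has been proved. The use of models with quadratic error to certify stationarity
is familiar from the analysis of algorithms; see Mairal \cite{Mairal13} and Drusvyatskiy, Ioffe, and Lewis \cite{DIL21}.
Our observation is that such a bound reduces the consistency theorem to Wald's argument. This gives:

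\begin{itemize}
\item a proof of \cite[Theorem~5.6]{QCLP19} at full strength, consisting of one elementary lemma and one passage to the
limit, and using no result of that paper (Section~\ref{sec:consistency});
\item a variant of the same proof that needs neither uniformly bounded Lipschitz constants nor Lipschitz gradients
(Section~\ref{sec:unbounded}).
\end{itemize}

\section{Problem Structure and Concepts of Stationarity}

The setting is that of \cite[Section~4]{QCLP19}. We write $\omega=(\xi,z)$ and $\calL(x;\omega)=h(m(x;\xi);z)$, where
\[
m(x;\xi)\triangleq f(x;\xi)-g(x;\xi),\qquad
f(x;\xi)\triangleq\max_{1\le j\le k_f}f_j(x;\xi),\qquad
g(x;\xi)\triangleq\max_{1\le j\le k_g}g_j(x;\xi).
\]
The pieces $f_j(\bullet;\xi)$ and $g_j(\bullet;\xi)$ are convex and differentiable on $\R^p$, and
$h(\bullet;z):\R\to[0,\infty)$ is convex. All these functions are measurable in the random argument, and $\calM$ is finite
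on $X$. Throughout, $\varphi$ stands for either $f$ or $g$, gradients are taken in $x$, and norms are Euclidean. The set of
d-stationary solutions of \eqref{eq:population} is
\[
\calD\triangleq\{\,\bar x\in X\mid \calM'(\bar x;x-\bar x)\ge0\ \ \forall\,x\in X\,\},\qquad\text{where}\quad
\calM'(\bar x;v)\triangleq\lim_{\tau\downarrow0}\frac{\calM(\bar x+\tau v)-\calM(\bar x)}{\tau}.
\]

\subsection{Composite $\varepsilon$-strong d-stationarity}

As in \cite{CuiPangSen18,QCLP19}, split $h=h^\uparrow+h^\downarrow$ into a nondecreasing and a nonincreasing convex
function, each inheriting the Lipschitz constant of $h$. Explicitly, if $h(\bullet;z)$ has a minimizer $t_0$, take
$h^\uparrow(t;z)=h(\max(t,t_0);z)-h(t_0;z)$ and $h^\downarrow(t;z)=h(\min(t,t_0);z)$. Otherwise $h(\bullet;z)$ is monotone
and one part is zero. With this choice the Lipschitz constant is inherited on every interval.

Fix $\varepsilon>0$, and let $\calA_{\varphi;\varepsilon}(x;\xi)\triangleq\{\,j\mid\varphi_j(x;\xi)\ge\varphi(x;\xi)-\varepsilon\,\}$.
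The surrogate built at $x$ and evaluated at $y$ is given by
\begin{align*}
\wh\varphi(y,x;\xi)&\triangleq\max_{j\in\calA_{\varphi;\varepsilon}(x;\xi)}
\left[\,\varphi_j(x;\xi)+\nabla\varphi_j(x;\xi)^\top(y-x)\,\right],\\
r(y,x;\omega)&\triangleq h^\uparrow\big(f(y;\xi)-\wh g(y,x;\xi);z\big)+h^\downarrow\big(\wh f(y,x;\xi)-g(y;\xi);z\big).
\end{align*}
Its sample average $R_N(y,x)\triangleq\frac1N\sum_{n=1}^N r(y,x;\omega^n)$ is the function $R_{N;x;\varepsilon}(y,x)$ of
\cite{QCLP19}.\footnote{In the display defining $r^\downarrow$ in \cite[Section~4.1]{QCLP19}, the subscript $\varepsilon$
is missing from the index set of $f$. This is a misprint: the subscript is present in Remark~4.5 and in the proofs of
Lemmas~5.3 and~5.4 there, and the theorem is false without it (Example~\ref{ex:necessary} below).}
Note that $R_N(x,x)=\calM_N(x)$.

\begin{definition}[{\cite[Definition~4.4]{QCLP19}}]\label{def:strong}
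A point $x\in X$ is a \emph{composite $\varepsilon$-strong d-stationary point} of \eqref{eq:empirical} if it minimizes
$R_N(\bullet,x)$ on $X$, that is, if
\begin{equation}\label{eq:strong}
\calM_N(x)\le R_N(y,x)\qquad\forall\,y\in X.
\end{equation}
We denote the set of these points by $\calD_N^{\varepsilon}$.
\end{definition}

\subsection{Two standard facts}

Suppose that $\calL(\bullet;\omega)$ is almost surely Lipschitz on $X$ with an integrable constant $\ell(\omega)$. Then
$\calM$ is Lipschitz on $X$, and the following textbook facts hold. We include their proofs.

\begin{itemize}
\item[(F1)] \emph{Almost surely, $\calM_N\to\calM$ uniformly on $X$.} By the strong law of large numbers, almost surely
$\calM_N\to\calM$ on a countable dense subset of $X$ and the Lipschitz constants $\frac1N\sum_{n=1}^N\ell(\omega^n)$ are
bounded. Since $X$ is compact, the convergence is uniform.
\item[(F2)] \emph{$\calM'(\bar x;x-\bar x)$ exists for all $\bar x,x\in X$.} Finite convex functions are locally Lipschitz
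and directionally differentiable, and differences and compositions preserve this pair of properties. So the difference
quotients of $\calL(\bullet;\omega)$ converge. For $\tau\le1$ they are dominated by $\ell(\omega)\|x-\bar x\|$, so their
expectations converge too.
\end{itemize}

\section{Consistency of D-stationary Solutions}\label{sec:consistency}

The conditions below are those of \cite[Assumption~5.1]{QCLP19}, with the same labels. We omit its condition (a3), a square
integrable bound on the gradients of the pieces over $X$, which we do not need.

\begin{assumption}\label{ass:main}
There are a constant $c_0>0$ and square integrable functions $\Lip_{\nabla f}(\xi)$, $\Lip_{\nabla g}(\xi)$, and $\Lip_h(z)$
such that, for all $\omega=(\xi,z)$ in a set $\wh\Omega$ of probability one, all $\varphi\in\{f,g\}$, and all $j$:
\begin{itemize}
\item[(a1)] $\varphi_j(\bullet;\xi)$ is Lipschitz on $X$ with constant $c_0$;
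\item[(a2)] $\nabla\varphi_j(\bullet;\xi)$ is Lipschitz on $X$ with constant $\Lip_{\nabla\varphi}(\xi)$;
\item[(b)] $h(\bullet;z)$ is Lipschitz on $\R$ with constant $\Lip_h(z)$.
\end{itemize}
\end{assumption}

Under this assumption, (F1) and (F2) apply with $\ell=2c_0\Lip_h$. Put
\[
\delta\triangleq\frac{\varepsilon}{2c_0},\qquad
K(\omega)\triangleq\Lip_h(z)\left[\,\Lip_{\nabla f}(\xi)+\Lip_{\nabla g}(\xi)\,\right],\qquad
\kappa\triangleq\E\,[K(\wt\omega)].
\]
The constant $\kappa$ is finite by the Cauchy--Schwarz inequality. We need only one lemma.

\begin{lemma}\label{lm:quadratic}
Under Assumption~\ref{ass:main}, for all $\omega\in\wh\Omega$ and all $x,y\in X$ with $\|y-x\|\le\delta$,
\[
r(y,x;\omega)\,\le\,\calL(y;\omega)+K(\omega)\,\|y-x\|^2 .
\]
\end{lemma}

\begin{proof}
We suppress $\omega$. For $\varphi\in\{f,g\}$, choose $j$ with $\varphi_j(y)=\varphi(y)$. Both $\varphi_j$ and $\varphi$ are
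$c_0$-Lipschitz on $X$, so
\[
\varphi_j(x)\ge\varphi(y)-c_0\delta\ge\varphi(x)-2c_0\delta=\varphi(x)-\varepsilon .
\]
Thus $j\in\calA_{\varphi;\varepsilon}(x)$. Together with the convexity of $\varphi_j$, this gives
\begin{equation}\label{eq:gap}
\varphi(y)-\wh\varphi(y,x)\,\le\,\varphi_j(y)-\varphi_j(x)-\nabla\varphi_j(x)^\top(y-x)
\,\le\,\big(\nabla\varphi_j(y)-\nabla\varphi_j(x)\big)^\top(y-x),
\end{equation}
which is at most $\Lip_{\nabla\varphi}\|y-x\|^2$. Since $h^\uparrow$ and $h^\downarrow$ are monotone and $\Lip_h$-Lipschitz,
\begin{align*}
r(y,x)&\le h^\uparrow\big(m(y)+\Lip_{\nabla g}\|y-x\|^2\big)+h^\downarrow\big(m(y)-\Lip_{\nabla f}\|y-x\|^2\big)\\
&\le h(m(y))+K\,\|y-x\|^2 .\qedhere
\end{align*}
\end{proof}

The next theorem contains both assertions of \cite[Theorem~5.6]{QCLP19}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:main} hold and let $\varepsilon>0$. With probability one, every sequence $\{x^N\}$ with
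$x^N\in\calD_N^{\varepsilon}$ has all its accumulation points in $\calD$ and satisfies $\dist(x^N,\calD)\to0$.
\end{theorem}

\begin{proof}
With probability one, every $\omega^n$ lies in $\wh\Omega$, $\calM_N\to\calM$ uniformly on $X$, and
$K_N\triangleq\frac1N\sum_{n=1}^NK(\omega^n)\to\kappa$. Fix such a sample path, and let $x^N\to x^\infty$ along a
subsequence. Take $y\in X$ with $\|y-x^\infty\|<\delta$. For large $N$ in the subsequence, \eqref{eq:strong} and
Lemma~\ref{lm:quadratic} give
\[
\calM_N(x^N)\,\le\,R_N(y,x^N)\,\le\,\calM_N(y)+K_N\|y-x^N\|^2 .
\]
Passing to the limit, we obtain
\begin{equation}\label{eq:limit}
\calM(x^\infty)\,\le\,\calM(y)+\kappa\,\|y-x^\infty\|^2\qquad\text{for all $y\in X$ with $\|y-x^\infty\|<\delta$}.
\end{equation}
Given $x\in X$, put $y=x^\infty+\tau(x-x^\infty)$ in \eqref{eq:limit}, divide by $\tau$, and let $\tau\downarrow0$. This
yields $\calM'(x^\infty;x-x^\infty)\ge0$, so $x^\infty\in\calD$. As $X$ is compact, every subsequence of $\{x^N\}$ has a
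further subsequence converging to a point of $\calD$. Hence $\dist(x^N,\calD)\to0$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:limit} says more than d-stationarity: zero is a proximal subgradient
\cite[Definition~8.45]{RockafellarWets98} at $x^\infty$ of $\calM$ plus the indicator function of $X$, with explicit constants.
When all pieces are affine, we may take $\kappa=0$, and $x^\infty$ is a local minimizer. This is the conclusion of
\cite[Corollary~6.3]{QCLP19}.
\end{remark}

\begin{remark}
The proof in \cite{QCLP19} introduces a population surrogate with three point arguments and a second tolerance
$\varepsilon'<\varepsilon$. It establishes a uniform law of large numbers for that surrogate (Lemma~5.3), its continuity in
the linearization point (within Lemma~5.4), and a Lipschitz bound (Lemma~5.5). It then identifies the directional derivative
of the surrogate with that of $\calM$. None of these steps occurs above. We also avoid a delicate point: the null set in
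\cite[Lemma~5.3]{QCLP19} may depend on the point at which the index sets are frozen, and the lemma is applied at a limit point
that may depend on the sample. Our null set is fixed before any point is chosen.
\end{remark}

The following example is not part of the proof. It shows that $\varepsilon$ cannot be dropped from the index set of $f$.

\begin{example}\label{ex:necessary}
Let $X=[-1,1]$, let $\wt\xi=\pm1$ with equal probabilities, and take
\[
f(x;\xi)=\max(x^2-2\xi x,\,-3x),\qquad g=0,\qquad h(t)=h^\downarrow(t)=\max(3-t,0).
\]
Then $\calM(x)=3+3x$ on $[-1,0]$ and $\calM(x)=3-x^2$ on $[0,1]$, so $\calD=\{-1,1\}$. Suppose that the sample mean $s_N$ of
$\xi^1,\ldots,\xi^N$ is positive. Only the first piece of $f$ is then active at $s_N$, and its derivatives $2s_N-2\xi^n$
average to zero. Since $h(t)\ge3-t$, with equality at $t=f(s_N;\xi^n)$, the point $s_N$ satisfies \eqref{eq:strong} if $\wh f$
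is built from the exactly active indices. Now $s_N>0$ has probability $1/2$ for every odd $N$, so it occurs infinitely often
with probability at least $1/2$. However, $\dist(s_N,\calD)\to1$ almost surely.
\end{example}

\section{Consistency without Uniform Boundedness}\label{sec:unbounded}

Condition (a1) excludes linear pieces with Gaussian coefficients, and item (iii) of \cite[Section~8]{QCLP19} leaves open
whether boundedness of the data can be avoided. For consistency it can, because the preceding proof only needs the mean error
of the surrogate to be $o(\|y-x\|)$.

\begin{assumption}\label{ass:weak}
There are finite, nonnegative, measurable functions $C(\xi)$ and $H(\omega)$ with $\E\,[H(\wt\omega)C(\wt\xi)]<\infty$ such
that, almost surely, $\|\nabla\varphi_j(x;\xi)\|\le C(\xi)$ for all $x\in X$, all $\varphi\in\{f,g\}$, and all $j$, and
$h(\bullet;z)$ is Lipschitz with constant $H(\omega)$ on the interval
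\[
I(\xi)\triangleq\{\,m(x;\xi)+s\mid x\in X,\ |s|\le2\,C(\xi)\operatorname{Diam}(X)\,\}.
\]
\end{assumption}

This assumption follows from conditions (a3) and (b) of \cite{QCLP19} alone.

\begin{theorem}\label{th:weak}
Theorem~\ref{th:main} remains true with Assumption~\ref{ass:weak} in place of Assumption~\ref{ass:main}.
\end{theorem}

\begin{proof}
The pieces are $C$-Lipschitz on $X$, so (F1) and (F2) apply with $\ell=2HC$. For $t>0$, define
\[
\eta_t(\xi)\triangleq
\begin{cases}
\displaystyle\max_{\varphi,\,j}\ \sup_{x,y\in X,\ \|y-x\|<t}\|\nabla\varphi_j(y;\xi)-\nabla\varphi_j(x;\xi)\|
&\text{if }2\,C(\xi)\,t\le\varepsilon,\\[10pt]
2\,C(\xi)&\text{otherwise.}
\end{cases}
\]
Differentiable convex functions have continuous gradients \cite[Corollary~25.5.1]{Rockafellar70}. Hence the supremum can be
restricted to a countable dense subset of $X$, which makes $\eta_t$ measurable, and $\eta_t\to0$ pointwise as $t\downarrow0$.
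Since $0\le\eta_t\le2C$, dominated convergence gives $e(t)\triangleq\E\,[2H\eta_t]\to0$.

Let $x,y\in X$ with $\|y-x\|<t$. We claim that $\varphi(y)-\wh\varphi(y,x)\le\eta_t\|y-x\|$. If $2Ct\le\varepsilon$, this
follows from \eqref{eq:gap}, whose derivation applies with $(C,t)$ in place of $(c_0,\delta)$. Otherwise, an index active at
$x$ gives $\wh\varphi(y,x)\ge\varphi(x)-C\|y-x\|\ge\varphi(y)-2C\|y-x\|$, as claimed. The points $m(y)\pm\eta_t\|y-x\|$ lie in
$I(\xi)$, so the last step in the proof of Lemma~\ref{lm:quadratic} yields
\[
r(y,x;\omega)\le\calL(y;\omega)+2H(\omega)\,\eta_t(\xi)\,\|y-x\| .
\]
Now repeat the proof of Theorem~\ref{th:main}, applying the strong law to the countably many variables $2H\eta_{1/k}$,
$k=1,2,\ldots$, instead of $K$. In place of \eqref{eq:limit}, we get
\[
\calM(x^\infty)\le\calM(y)+e(1/k)\,\|y-x^\infty\|\qquad\text{for all $y\in X$ with $\|y-x^\infty\|<1/k$}.
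\]
Thus $\calM'(x^\infty;x-x^\infty)\ge-e(1/k)\|x-x^\infty\|$ for all $x\in X$ and all $k$. Letting $k\to\infty$ gives
$x^\infty\in\calD$, and compactness finishes the proof as before.
\end{proof}

\begin{example}[Noisy amplitude-based phase retrieval]
Let $\calL(x;\omega)=(z-|\xi^\top x|)^2$, so that $f=\max(\xi^\top x,-\xi^\top x)$, $g=0$, and $h(t;z)=(z-t)^2$. Suppose that
$\|x\|\le B$ on $X$, and take $C(\xi)=\|\xi\|$. Then $|t|\le5B\|\xi\|$ on $I(\xi)$, so we may take $H(\omega)=2|z|+10B\|\xi\|$.
Theorem~\ref{th:weak} therefore applies whenever $\wt\xi$ and $\wt z$ have finite second moments. In particular, convergence to
$\calD$ holds for Gaussian measurement vectors without the normalization used in \cite[Section~8]{QCLP19}.
\end{example}

\section{Concluding Remarks}

A fixed $\varepsilon>0$ turns stationarity into a comparison of objective values on a neighborhood of fixed size, and such
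comparisons are stable under uniform convergence. This is why the consistency theorem needs no convergence theory for
subdifferentials or surrogates. We have not treated the convergence rates and asymptotic distributions of
\cite[Sections~6 and~7]{QCLP19}, and our argument does not settle whether those results extend to unbounded data.

\end{document}
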